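\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\rar{\rightarrow}
\def\fand{\otimes}
\def\for{\oplus}
\def\eps{\varepsilon}
\def\Init{\mathit{Init}}
\def\Step{\mathit{Step}}
\def\Goal{\mathit{Goal}}

\title{Fuzzy Stable Models of Dynamic Domains:\\
Decidability and the Power of Nested Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of reasoning over an unbounded horizon under Lee and Wang's fuzzy stable model semantics. Take rational constants, minimum, maximum, standard negation and G\"odel implication. The existence of a finite stable trajectory is then PSPACE-complete for normal programs, EXPSPACE-complete for disjunctive programs, and $\Sigma^0_1$-complete for arbitrary formulas. For infinite trajectories the three problems are PSPACE-complete, $\Sigma^0_1$-complete and $\Sigma^1_2$-complete. The bounds above PSPACE need formulas through which a later state can support an earlier one. Adding one pattern of nested implication to normal programs raises the definable sets of Boolean sequences from exactly the $\omega$-regular sets to exactly the $\Sigma^1_2$ sets. Unlike its Boolean counterpart, this pattern cannot be replaced by rules over the same operators, even with auxiliary atoms. Adding a \L ukasiewicz or product operator makes all these problems undecidable, and we determine their degrees.
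\end{abstract}

\section{Introduction}\label{sec:intro}

Answer set programs are a standard way to describe actions and their effects. One writes rules that relate consecutive states, copies them up to some horizon, and reads the trajectories off the stable models. Fuzzy answer set programming (FASP) lets atoms take degrees in $[0,1]$. Lee and Wang~\cite{lw} defined stable models for arbitrary fuzzy propositional formulas and stressed two features of their language. It describes graded fluents that change over time, such as trust between people. It also goes beyond rule-based FASP, because connectives may be nested freely.

Each feature raises a question. Can one decide whether a dynamic domain has a stable trajectory when the horizon is not given? And can freely nested formulas be compiled back into rules?

The known results suggest that both answers are positive. The existence of Boolean temporal stable models is EXPSPACE-complete~\cite{cd,bp}, and G\"odel temporal logic is in PSPACE~\cite{adfm}. Every Boolean formula is strongly equivalent to a program~\cite{cf}, and reductions to programs also exist for temporal and metric formulas~\cite{cab,dhss}. For a single finite fuzzy formula over the \L ukasiewicz and G\"odel operators, disjunctive programs and arbitrary formulas both lie at the second level of the polynomial hierarchy~\cite{sjv,bsvd,ap}.

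We show that both answers are negative, even for operators that perform no arithmetic beyond $1-x$. The cause is the formula
\begin{equation}\label{eq:nested}
   u\fand(l\rar s)\rar s ,
\end{equation}
where $\fand$ is minimum and $\rar$ is G\"odel implication. It says that the degree of $s$ avoids the interval $[l,u)$. Under the stable model semantics it can therefore require that the intervals produced along a trajectory cover $[0,1)$. Such requirements are enough to define every $\Sigma^1_2$ set of Boolean sequences.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Order operators}} & \multicolumn{2}{c|}{\textbf{With arithmetic}}\\
 & finite & infinite & finite & infinite\\
\hline
causal descriptions & PSPACE & PSPACE & $\Sigma^0_1$ & $\Sigma^1_1$\\
normal programs & PSPACE & PSPACE & $\Sigma^0_1$ & $\Sigma^1_1$\\
disjunctive programs & EXPSPACE & $\Sigma^0_1$ & $\Sigma^0_1$ & $\Sigma^1_1$\\
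arbitrary descriptions & $\Sigma^0_1$ & $\Sigma^1_2$ & $\Sigma^0_1$ & $\Sigma^1_2$\\
\hline
\end{tabular}
\caption{Existence of a finite or an infinite stable trajectory. Each problem is complete for the class shown. The terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:def}.}
\label{fig:main}
\end{center}
\end{figure}

Figure~\ref{fig:main} gives the full classification. Over the order operators, normal programs stay in PSPACE although their degrees may be limits that no finite derivation attains. Disjunctive programs are decidable over finite horizons and undecidable over the infinite one. Even so, whenever an infinite stable trajectory exists, this fact has a finite certificate.

Section~\ref{sec:prelim} recalls the semantics, and Section~\ref{sec:def} defines dynamic descriptions. Sections~\ref{sec:programs} and~\ref{sec:nested} treat the order operators, first for restricted descriptions and then for arbitrary ones. Section~\ref{sec:arith} treats the remaining operators, and Section~\ref{sec:related} credits related results and techniques. All proofs are in the appendix.

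\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Fuzzy Formulas}

Formulas are built from atoms, rational constants in $[0,1]$ and the ten operators listed in~\cite{lw}. We divide these into two groups. The \emph{order operators} are
\[
 x\fand y=\min(x,y),\qquad x\for y=\max(x,y),\qquad \neg x=1-x,
\]
\[
 x\rar y=\begin{cases}1&\text{if }x\le y,\\ y&\text{otherwise,}\end{cases}
 \qquad x\rar_s y=\max(1-x,y).
\]
The first four are written $\fand_m,\for_m,\neg_s,\rar_r$ in~\cite{lw}. The \emph{arithmetic operators} are the t-norms $x\fand_l y=\max(x+y-1,0)$ and $x\fand_p y=xy$, their De Morgan duals $\for_l$ and $\for_p$, and $x\rar_l y=\min(1-x+y,1)$.

An interpretation $I$ maps atoms to $[0,1]$. We write $\upsilon_I(F)$ for the value of $F$ under $I$, and $I\models F$ if this value is~$1$.

\subsection{Review: Fuzzy Stable Models}

The \emph{reduct} $F^I$ of~\cite{lw} leaves atoms and constants unchanged and commutes with conjunctions and disjunctions. For negation and for any implication $\Rightarrow$,
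\[
 (\neg F)^I=\upsilon_I(\neg F),\qquad
 (F\Rightarrow G)^I=(F^I\Rightarrow G^I)\fand \upsilon_I(F\Rightarrow G).
\]
As shown in~\cite{lw}, $\upsilon_I(F^I)=\upsilon_I(F)$, and $\upsilon_J(F^I)\le\upsilon_I(F)$ whenever $J\le I$ pointwise.

Let $I$ be a model of a set $\Gamma$ of formulas. We call $J$ a \emph{submodel} if $J\le I$ and $J\models F^I$ for all $F\in\Gamma$. It \emph{lowers} the atoms $q$ with $J(q)<I(q)$. A submodel other than $I$ is a \emph{witness}, and $I$ is \emph{stable} if there is no witness. For finite $\Gamma$ this is the definition of~\cite{lw}, applied to the conjunction of $\Gamma$. We use the same definition for infinite $\Gamma$.

\subsection{Review: Degrees of Undecidability}

$\Sigma^0_1$ is the class of recursively enumerable sets. A set is $\Sigma^1_1$ if it has a definition $\exists f\,\psi$, and $\Sigma^1_2$ if it has a definition $\exists f\,\forall g\,\psi$, where $f,g$ range over sequences of natural numbers and $\psi$ is arithmetical. We use two standard facts~\cite{mos}. First, every $\Sigma^1_2$ set $A\subseteq\{0,1\}^\omega$ has, effectively, a normal form
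\begin{equation}\label{eq:nf}
 x\in A\iff \exists y\in\{0,1\}^\omega\ \forall f\in\mathbb N^\omega\ \exists m\ R(x|m,\,y|m,\,f|m),
\end{equation}
where $R$ is computable and $x|m$ is the prefix of length $m$. Second, the set of codes of well-orderings of $\mathbb N$ is $\Sigma^1_2$ but is not \emph{analytic}, that is, not a continuous image of a Borel set.

\section{Definition and Examples}\label{sec:def}

Let $\sigma$ be a finite signature and $\sigma'=\{p'\mid p\in\sigma\}$. The following definition formalizes the schematic use of time steps in~\cite{lw}.

\begin{definition}
A \emph{(dynamic) description} $D$ consists of finite sets $\Init$ and $\Goal$ of formulas of $\sigma$ and a finite set $\Step$ of formulas of $\sigma\cup\sigma'$. The suffix $[t]$ replaces each $p$ by $p_t$ and each $p'$ by $p_{t+1}$. Put
\[
 D_{\le n}=\Init[0]\cup\bigcup_{t<n}\Step[t],\qquad
 D_n=D_{\le n}\cup\Goal[n],\qquad
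 D_\omega=\bigcup_n D_{\le n}.
\]
The \emph{finite-horizon problem} asks whether some $D_n$ has a stable model. The \emph{infinite-horizon problem} asks whether $D_\omega$ has one.
\end{definition}

We write $I_t$ for the state $(I(p_t))_{p\in\sigma}$. A formula of $\sigma$ is included \emph{at all times} if it is in $\Init$ and its primed copy is in $\Step$.

\begin{definition}
A \emph{rule} is a formula $B\rar H$ in which every other implication lies in the scope of a negation. A description is
\begin{itemize}
\item a \emph{(disjunctive) program} if it consists of rules;
\item a \emph{normal program} if, in addition, every head $H$ is an atom or a constant;
\item \emph{causal} if every occurrence of an unprimed atom in $\Step\cup\Goal$ lies in the scope of a negation or in the antecedent of an implication.
\end{itemize}
\end{definition}

Two kinds of normal rules occur throughout. The \emph{choice rule} $\neg\neg p\rar p$, included at all times, allows any value of $p$ and prevents submodels from lowering it. We then call $p$ \emph{free}.

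The second kind enforces comparisons. The formula $\neg(F\rar G)\rar 0$ has value $1$ if $\upsilon_I(F)\le\upsilon_I(G)$ and value $0$ otherwise. So any Boolean combination of comparisons is expressed by a $\{0,1\}$-valued formula $\alpha$. The \emph{constraint} $\neg\alpha\rar0$ enforces it and places no restriction on submodels. For instance, a constraint can make an atom \emph{crisp}, that is, $\{0,1\}$-valued.

\begin{example}
The law of inertia of~\cite{lw} consists of the rules $p\fand\neg\neg p'\rar p'$ and $np\fand\neg\neg np'\rar np'$, together with the requirement $np=1-p$. With that requirement written as a constraint, it is a causal normal program over the order operators.
\end{example}

\begin{example}\label{ex:sup}
Let $e$ be free, and let $\Step$ contain $e\rar r$ and $r'\rar r$. This program is normal but not causal. In the stable models of $D_\omega$ we have $I(r_t)=\sup_{n\ge t}I(e_n)$, so $r$ is the degree to which $e$ eventually holds. The supremum need not be attained.
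\end{example}

\begin{example}\label{ex:cover}
Let $l$ and $u$ be free. Include $\neg s\rar0$ and formula~\eqref{eq:nested} at all times, and put $s\rar s'$ and $s'\rar s$ in $\Step$. Every model has $I(s_t)=1$. A submodel gives all $s_t$ one value $\theta$, and the reduct of~\eqref{eq:nested} says that $\theta<I(l_t)$ or $I(u_t)\le\theta$. So a model is stable iff
\[
   \bigcup_t\,[I(l_t),I(u_t))=[0,1).
\]
\end{example}

\section{Causal Descriptions and Programs}\label{sec:programs}

\subsection{Causal Descriptions and Normal Programs}

\begin{thm}\label{thm:normal}
Over the order operators, the finite-horizon and the infinite-horizon problems are PSPACE-complete, both for causal descriptions and for normal programs.
\end{thm}

The main case is that of normal programs over the infinite horizon. There stability depends on limits, as in Example~\ref{ex:sup}. We show that a B\"uchi automaton can nevertheless recognize the sequences of comparisons that \emph{some} stable model realizes.

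\subsection{Disjunctive Programs}

\begin{thm}\label{thm:programs}
For programs over the order operators,
\begin{itemize}
\item[(a)] the finite-horizon problem is EXPSPACE-complete;
\item[(b)] the infinite-horizon problem is $\Sigma^0_1$-complete.
\end{itemize}
\end{thm}

Over a finite horizon, a witness can be restricted to the highest degree that it lowers, and a finite automaton can search for such witnesses. Over the infinite horizon there may be no highest degree. A witness can then compare degrees at distant times, which gives undecidability.

For the upper bound in (b) we show that if there is a stable model, then there is one that eventually repeats a finite segment, rescaled at each repetition towards finitely many limit degrees. The stability of that model can be verified on a finite prefix.

\section{Nested Implication}\label{sec:nested}

\subsection{Complexity and Definable Sets}

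Fix an atom $o\in\sigma$. A description $D$ \emph{defines} the set of all $x\in\{0,1\}^\omega$ such that some stable model $I$ of $D_\omega$ has $I(o_t)=x(t)$ for all $t$.

\begin{thm}\label{thm:define}
Over the order operators,
\begin{itemize}
\item[(a)] normal programs define exactly the $\omega$-regular sets;
\item[(b)] arbitrary descriptions define exactly the $\Sigma^1_2$ sets, and so do normal programs extended by formulas of the form~\eqref{eq:nested} with atoms $l,u,s$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:general}
For arbitrary descriptions over the order operators, the finite-horizon problem is $\Sigma^0_1$-complete and the infinite-horizon problem is $\Sigma^1_2$-complete. Both lower bounds hold for normal programs extended by formulas of the form~\eqref{eq:nested}.
\end{thm}

\subsection{Relation to Rule-Based Fuzzy ASP}

The Boolean version of~\eqref{eq:nested} can be replaced by rules in every context, without new atoms~\cite{cf}. The fuzzy version cannot.

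\begin{thm}\label{thm:elim}
\begin{itemize}
\item[(a)] There is no finite set $P$ of rules over the order operators, in the atoms $l,u,s$ and auxiliary atoms, with the following property: in every finite set of formulas, replacing each member of the form~\eqref{eq:nested} by a copy of $P$ with fresh auxiliary atoms leaves the existence of a stable model unchanged.
\item[(b)] Some description over the order operators defines a set that is not defined by any countable set of rules over a countable signature. This holds even if the rules may use real constants, any continuous conjunctions and disjunctions, and any Borel operators under negation.
\end{itemize}
\end{thm}

In (b), the set of rules need not be computable or uniform in time.

\section{Other Selections of Operators}\label{sec:arith}

\begin{thm}\label{thm:arith}
\begin{itemize}
\item[(a)] Add to the order operators any continuous t-norm other than minimum. Already for causal normal programs, the finite-horizon problem is then $\Sigma^0_1$-hard and the infinite-horizon problem is $\Sigma^1_1$-hard.
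\item[(b)] Add to the order operators any nonempty set of arithmetic operators. The two problems are then complete for the classes in the last two columns of Figure~\ref{fig:main}.
\end{itemize}
\end{thm}

\section{Other Related Work}\label{sec:related}

The closest results are those on Boolean temporal equilibrium logic. Cabalar and Demri~\cite{cd} decide it by complementing an automaton that guesses a witness, and Bozzelli and Pearce~\cite{bp} prove the matching lower bound. Theorem~\ref{thm:programs}(a) follows the plan of~\cite{cd} once witnesses have been reduced to one degree. Aguilera et al.~\cite{adfm} handle unattained suprema in G\"odel temporal logic, where there is no minimality condition. The abstraction of real-valued trajectories by the order relations between consecutive states comes from constraint temporal logic~\cite{dd}.

Our justifying orders are a form of the ordered completion that Alviano and Pe\~naloza~\cite{ap} use for finite FASP programs. The lower bounds in Theorem~\ref{thm:programs} use the saturation technique of Eiter and Gottlob~\cite{eg95}, and part (a) uses the error-guessing argument of Meyer and Stockmeyer~\cite{ms}. Encoding Post's correspondence problem by matching data values is familiar from register automata~\cite{nsv}. Theorem~\ref{thm:arith}(a) is a direct counter simulation. A similar contrast between minimum and other t-norms is known for fuzzy description logics~\cite{bdp}.

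For Boolean normal programs with function symbols, the existence of a stable model is $\Sigma^1_1$-complete~\cite{mnr}. Eiter and Gottlob~\cite{eg97} showed that disjunction does not raise this level, and our $\Sigma^1_1$ bound for programs is an analogue of their result. Theorem~\ref{thm:general} reaches the next level with finitely many propositional fluents and a single time line.

\section{Conclusion}

Over the order operators, the fuzzy law of inertia fits into fragments whose finite and infinite trajectories can be reasoned about in polynomial space. Nested G\"odel implication, combined with support running backwards in time, destroys decidability, and it cannot be compiled into rules in the senses of Theorem~\ref{thm:elim}. Lee and Wang suggest lifting their semantics to first-order formulas. Any such lifting that agrees with grounding inherits our infinite-horizon lower bounds as soon as it has a constant, a unary function symbol and unary predicates.

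\appendix
\section{Proofs}

Only order operators occur unless we say otherwise. The \emph{complement} of a degree $x$ is $1-x$. Let $C$ consist of $0$, $\frac12$, $1$, the constants of $D$ and their complements. For a tuple $\mathbf x$ of degrees, let $V(\mathbf x)$ consist of $C$, the entries of $\mathbf x$ and their complements.

A \emph{rescaling} is an increasing bijection of $[0,1]$ that fixes $C$ and commutes with complementation. Two tuples have the same \emph{type} if a rescaling maps one to the other. By piecewise linear interpolation, this holds iff the same comparisons hold among their entries, the complements of the entries, and the elements of $C$. So types have descriptions of polynomial size. We use two facts without further mention.
\begin{itemize}
\item Rescalings commute with the order operators, so they preserve models and submodels.
\item If $\mathbf x$ and $\mathbf x^*$ have the same type, then for every $\mathbf y$ there is $\mathbf y^*$ such that $(\mathbf x,\mathbf y)$ and $(\mathbf x^*,\mathbf y^*)$ have the same type. Hence any finite or infinite sequence of types of pairs of states that agree on their overlaps can be realized, one state at a time.
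\end{itemize}

If $I$ satisfies a rule $B\rar H$, then $J$ satisfies its reduct iff $\upsilon_J(B^I)\le\upsilon_J(H^I)$. Here $B^I$ and $H^I$ are built from atoms and constants by minimum and maximum. The constants belong to $V(\mathbf x)$, where $\mathbf x$ lists the $I$-values of the atoms of the rule.

\subsection{Proof of Theorem~\ref{thm:normal}}

\begin{lemma}\label{lem:causal}
Let $D$ be causal, over any operators. A model $I$ of $D_n$ or $D_\omega$ is stable iff $I_0$ is a stable model of $\Init$ and none of the sets $\Step[t]$ has a witness that lowers only atoms of time $t+1$.
\end{lemma}

\begin{proof}
Given a witness, consider the first time at which it lowers an atom. This yields a local witness of one of the two kinds.

For the converse, suppose that $J\le I$ and that the lowered atoms occur in $F$ only under negations or in antecedents. Then $\upsilon_J(F^I)=\upsilon_I(F)$, by induction on $F$. In the case of an implication, the consequent keeps its value and the antecedent can only decrease, so the minimum in the reduct equals $\upsilon_I(F)$. Hence a local witness, extended by $I$ at all other times, is a witness.
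\end{proof}

Now let $D$ be normal and let $I$ be a model. We may assume that the rules $0\rar p$ are included at all times. Every $J\le I$ satisfies the reducts of the rules with constant heads. So $I$ is stable iff it equals the least solution $M$ of the inequalities $\upsilon_J(B^I)\le J(q)$ given by the remaining rules $B\rar q$.

Let $K$ assign degrees to a set of atoms, and let $\prec$ be a linear order on that set. A rule $B\rar q$ over these atoms \emph{justifies} $q$ for $(K,\prec)$ if $K(q)$ is at most the value of $B^I$ when the atoms before $q$ take their $K$-values and all others take the value~$0$.

\begin{lemma}\label{lem:justify}
\begin{itemize}
\item[(a)] If the set of atoms is finite and each of them is justified, then $K\le M$ on that set.
\item[(b)] The least solution of a finite set of rules has an order for which every atom is justified.
\item[(c)] If $g$ is nondecreasing and $0\le g(x)\le x$, then a rule that justifies $q$ for $(K,\prec)$ also does so for $(g\circ K,\prec)$.
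\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is an induction along $\prec$.

For (b), iterate the rules from the zero assignment. The iteration stops, because only finitely many values can occur. Order the atoms by decreasing final value, and break ties by the stage at which the final value is reached. Suppose that $q$ reaches its final value $v>0$ through some rule. Every atom with value at least $v$ at the previous stage precedes $q$, so that rule justifies~$q$. Atoms of value $0$ are justified by $0\rar q$.

Part (c) holds because $g$ commutes with minimum and maximum and does not increase constants.
\end{proof}

We also use the fact that two linear orders that agree on their common elements have a common linear extension.

\begin{lemma}\label{lem:blocks}
A model $I$ of $D_\omega$ is stable iff there are
\begin{itemize}
\item a linear order $\prec$ on all atoms and, for each atom, a chosen rule that justifies it for $(I,\prec)$;
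\item times $0=t_0<t_1<\cdots$ and positive numbers $\eps_k\to0$;
\item an assignment $K^k$ and a linear order $\prec_k$ on the atoms of each block $[t_k,t_{k+1}]$,
\end{itemize}
such that the following hold for all $k$.
\begin{itemize}
\item[(i)] At time $t_k$, $K^k=\max(I-\eps_k,0)$ and $\prec_k$ agrees with $\prec$.
\item[(ii)] Each atom of the block is justified for $(K^k,\prec_k)$ by a rule of some $\Step[t]$ with $t_k\le t<t_{k+1}$, unless its chosen rule belongs to $D_{\le t_k}$.
\end{itemize}
Moreover, $\eps_k$ can be required to be less than half of every gap in $V(I_{t_k})$.
\end{lemma}

\begin{proof}
($\Leftarrow$) Extend $K^k$ to the earlier times by $\max(I-\eps_k,0)$. Merge $\prec_k$ with the restriction of $\prec$ to the times up to $t_k$. By (ii) and Lemma~\ref{lem:justify}(c), all atoms up to time $t_{k+1}$ are justified. By Lemma~\ref{lem:justify}(a), $M\ge I-\eps_k$ up to time $t_k$. Letting $k\to\infty$ gives $M=I$.

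($\Rightarrow$) Let $M^n$ be the least solution for $D_{\le n}$. These solutions increase with $n$ and are bounded by $M$. By continuity their limit is a solution for $D_\omega$, so it equals $M=I$. For each $M^n$, choose an order and justifying rules by Lemma~\ref{lem:justify}(b). Each atom is the head of finitely many rules. So a diagonal argument gives a subsequence along which these choices are eventually constant on every finite set of atoms. The limiting order $\prec$ and the limiting rules justify all atoms for $I$, again by continuity.

Given $t_k$, choose $\eps_k\le 1/(k+1)$ below half of every gap in $V(I_{t_k})$. Choose $t_{k+1}=n>t_k$ in the subsequence so large that, at time $t_k$, the choices have reached their limits and $M^n\ge I-\eps_k$. For every positive entry $v$ of $I_{t_k}$, let $g$ map $[v-\eps_k,v]$ to $v-\eps_k$, and let $g$ be the identity elsewhere. Then $K^k=g\circ M^n$ and the order chosen for $M^n$ satisfy (i) and (ii).
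\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
For causal descriptions, the conditions of Lemma~\ref{lem:causal} depend only on types. They can be checked in polynomial space by enumerating the types of possible witnesses. It remains to search the graph of types for a path to the goal or for an infinite path. This takes polynomial space.

For a normal program, Lemma~\ref{lem:justify} shows that a model of $D_n$ is stable iff all atoms are justified for some order. An automaton checks this as follows. Its state holds the type of $I_t$, the order of the atoms of time $t$, and the set of those atoms already justified. A transition guesses the type and the order for times $t$ and $t+1$ together. It checks $\Step$, updates the justified atoms, and requires all atoms of time $t$ to be justified. $\Init$ and $\Goal$ are handled in the same way. The guessed orders merge into one linear order.

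For $D_\omega$, the automaton also guesses the times $t_k$ and runs a second check of the same kind for $(K^k,\prec_k)$, using the joint type of $I$ and $K^k$. At the end of a block it requires all current atoms to be justified in the second check. It then restarts that check with the order and the justified set of the first. The type of $(I_{t_k},\max(I_{t_k}-\eps,0))$ is the same for all $\eps$ below half of every gap, so the automaton knows it. A run is accepting if it has infinitely many blocks.

By Lemma~\ref{lem:blocks}, every stable model gives an accepting run. Conversely, realize an accepting run state by state, and at time $t_k$ choose a sufficiently small $\eps_k\le1/(k+1)$. The result is stable by the same lemma. The states have polynomial size, so emptiness is decidable in polynomial space.

For hardness, free crisp atoms and constraints describe the configuration graph of a polynomial-space Turing machine. The resulting description is causal and normal, and all its models are stable. Reachability of an accepting configuration and the existence of an infinite computation are both PSPACE-hard.
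\end{proof}

\subsection{Proof of Theorem~\ref{thm:programs}: Upper Bounds}

Let $I$ be a model of a set $\Gamma$ of rules. If $\Gamma$ is finite, put $V=V(I)$. Call a submodel $J$ \emph{thin} if there is a degree $v$ such that every lowered atom $q$ satisfies $I(q)=v$ and $[J(q),v)\cap V=\emptyset$.

\begin{lemma}\label{lem:levels}
Let $J$ be a submodel. In (b)--(d), assume that $\Gamma$ is finite.
\begin{itemize}
\item[(a)] For every $\theta$, $J^\theta=\max(J,\min(I,\theta))$ is a submodel.
\item[(b)] Suppose that $\lambda<v$, that $[\lambda,v)\cap V=\emptyset$, and that every atom of $U=\{q\mid J(q)\le\lambda<I(q)\}$ has $I$-value $v$. Then changing $I$ to $\lambda$ on $U$ gives a thin submodel.
\item[(c)] If $J$ is a witness, then some thin witness lowers only atoms that $J$ lowers.
\item[(d)] Increasing bijections of $[0,1]$ that fix $V$ preserve submodels and thinness.
\end{itemize}
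\end{lemma}

\begin{proof}
The \emph{cut} of $J$ at $\mu$ is $\{q\mid J(q)>\mu\}$. An assignment satisfies the reduct iff, for every $\mu$, its cut at $\mu$ satisfies the Boolean rules obtained by replacing each constant $\kappa$ by the truth value of $\kappa>\mu$.

In (a), the cuts of $J^\theta$ are those of $I$ below $\theta$ and those of $J$ from $\theta$ on.

In (b), the cuts of the new assignment outside $[\lambda,v)$ are those of $I$. Inside this interval they all equal the cut of $J$ at $\lambda$, and the Boolean rules do not change there.

For (c), take a lowered atom $q$ with the largest $I$-value $v$, and apply (b) with $\lambda\in[J(q),v)$ close to $v$. Part (d) holds because the bijections commute with minimum and maximum.
\end{proof}

Now let $D$ be a program with a model $I$, and put $V_n=V(I_0,\dots,I_n)$. An \emph{$n$-submodel} is a submodel for $D_{\le n}$. The \emph{pattern} of a thin submodel at time $n$ is the set of $p\in\sigma$ such that $p_n$ is lowered, weakly ordered by the values $J(p_n)$. The \emph{profile} $P_n$ is the set of patterns at time $n$ of the thin witnesses for $D_{\le n}$. We call $P_n$ \emph{safe} if it does not contain the empty pattern.

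If $P_n$ is not safe, the corresponding witness extends by $I$ to all later times. So all profiles of a stable model are safe.

\begin{lemma}\label{lem:profile}
$P_0$ is determined by the type of $I_0$. If $P_n$ is safe, then $P_{n+1}$ is determined by $P_n$ and the type of $(I_n,I_{n+1})$. Both can be computed in exponential space.
\end{lemma}

\begin{proof}
We claim that $\pi'\in P_{n+1}$ iff $\Step[n]$ alone has a thin witness with patterns $\pi$ and $\pi'$ at times $n$ and $n+1$, where $\pi$ is empty or belongs to $P_n$.

Take a thin witness for $D_{\le n+1}$. Either it equals $I$ up to time $n$, or it has a pattern $\pi\in P_n$, which is nonempty by safety. In both cases its restriction to $\Step[n]$ is a thin witness as claimed.

Conversely, take such a witness for $\Step[n]$, lowering atoms of value $v$. By Lemma~\ref{lem:levels}(d), we can move its lowered values into the open gap of $V_{n+1}$ just below $v$. If $\pi$ is empty, extend it backwards by $I$. Otherwise take a thin witness for $D_{\le n}$ with pattern $\pi$. It has the same $v$. Move its lowered values into the same gap so that the two witnesses agree at time $n$, and join them.

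Patterns and the types of local witnesses have polynomial size, which gives the space bound.
\end{proof}

\begin{proof}[Proof of the upper bound in (a)]
By Lemma~\ref{lem:levels}(c), a model of $D_n$ is stable iff $P_0,\dots,P_n$ are safe and no thin witness for $D_{\le n}$ satisfies the reduct of $\Goal[n]$. Whether such a witness satisfies that reduct depends only on its pattern at time $n$ and on the type of $I_n$. So it suffices to guess the types of consecutive pairs of states while storing the current profile. Savitch's theorem removes the nondeterminism.
\end{proof}

For the infinite horizon, let $\|\cdot\|$ be the maximum norm.

\begin{definition}
A \emph{certificate} consists of times $a<b<c$, a model $I$ of $D_{\le c}$, a state $\ell\in[0,1]^\sigma$ and numbers $\delta>\eta>\eps>0$ such that, with $L=V(\ell)$:
\begin{itemize}
\item[(C1)] distinct points of $L$ are more than $2\delta$ apart, the points of $V_a\setminus L$ are more than $\eta$ away from $L$, and the points of $V_b\setminus L$ are more than $\eps$ away from $L$;
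\item[(C2)] $\|I_a-\ell\|<\delta$, $\|I_b-\ell\|<\eta$, $\|I_c-\ell\|<\eta$, and $(I_a,\ell)$ and $(I_c,\ell)$ have the same type;
\item[(C3)] $P_0,\dots,P_c$ are safe and $P_a=P_c$;
\item[(C4)] every $c$-submodel $J$ has $J(p_b)>I(p_b)-\eps$ for all $p$, and $J(p_b)=I(p_b)$ whenever $I(p_b)\notin L$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert1}
If $D_\omega$ has a stable model $I$, then there is a certificate.
\end{lemma}

\begin{proof}
Choose an infinite set $T$ of times along which $I_t$ converges to a state $\ell$. Shrink $T$ so that $P_t$ and the type of $(I_t,\ell)$ are constant on it. Choose $\delta$, $a\in T$, $\eta$, $b\in T$ and $\eps$, in this order, as (C1) and (C2) require. Then (C1)--(C3) hold for every sufficiently large $c\in T$.

Choose $b'>b$ in $T$ so large that no entry of $I_b$ outside $L$ is an entry of $I_{b'}$. Let $\eps'\le\eps$ be positive and smaller than every gap in $V_{b'}$. For $n\ge b'$, consider the assignments $J\le I$ that satisfy the reduct of $D_{\le n}$ and lower some atom up to time $b'$ by at least $\eps'$. They form a decreasing sequence of compact sets. The intersection is empty because $I$ is stable. So for all large $c\in T$, every $c$-submodel $J$ lowers the atoms up to time $b'$ by less than $\eps'$. This gives the first half of (C4).

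Suppose that such a $J$ lowers $p_b$ and that $v=I(p_b)\notin L$. Apply Lemma~\ref{lem:levels}(b) to $D_{\le b'}$ with $\lambda=J(p_b)$. Atoms of $I$-value greater than $v$ have $J$-value greater than $v$, so all atoms of $U$ have $I$-value $v$. The set $U$ contains $p_b$ and no atom of time $b'$. Hence $P_{b'}$ is not safe, a contradiction.
\end{proof}

\begin{lemma}\label{lem:cert2}
If there is a certificate, then $D_\omega$ has a stable model.
\end{lemma}

\begin{proof}
\emph{The model.} Choose a positive $\zeta<\eps$ such that all points of $V_c\setminus L$ are more than $\zeta$ away from $L$. Let $\varphi$ be the piecewise linear map with the following values, where $v$ ranges over $L$ and points outside $[0,1]$ are ignored:
\[
 v\mapsto v,\qquad v\pm\delta\mapsto v\pm\delta,\qquad v\pm\eta\mapsto v\pm\zeta,
\]
\[
 I(p_a)\mapsto I(p_c),\qquad 1-I(p_a)\mapsto1-I(p_c).
\]
If $I(p_a)\ne\ell(p)$, its distance from $\ell(p)$ lies in $(\eta,\delta)$. Its image is on the same side of $\ell(p)$, at a distance in $(\zeta,\eta)$. Together with the equality of types in (C2), this shows that $\varphi$ is a rescaling. It also shows that $\varphi$ moves every $x$ with $0<|x-v|<\delta$ strictly towards $v$, so that $\varphi^k(x)\to v$.

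Put $m=c-a$ and extend $I$ to all times by $I_{t+m}=\varphi(I_t)$ for $t\ge a$. This is a model of $D_\omega$. Write $a_k=a+km$ and $b_k=b+km$. Then $I_{b_k}\to\ell$. By (C3) and Lemma~\ref{lem:profile}, all profiles are safe and $P_{a_k}=P_a$.

For positive $v\in L$, put $\theta_k=\varphi^k(v-\eta)$ and $\lambda_k=\varphi^k(v-\eps)$. Then $\theta_k<\lambda_k<v$, both sequences increase to $v$, and
\begin{equation}\label{eq:gaps}
 V_{a_k}\cap[\theta_k,v)=\emptyset,\qquad V_{b_k}\cap[\lambda_k,v)=\emptyset .
\end{equation}
For $k=0$ this is (C1). For $k>0$, an element of $V_{a_k}$ below $v$ has the form $\varphi^j(x)$ with $j<k$, $x\in V_c$ and $x<v-\zeta=\theta_1$. So it is less than $\theta_k$. Any other element of $V_{b_k}$ below $v$ has the form $\varphi^k(x)$ with $x\in V_b$ and $x<v-\eps$. So it is less than $\lambda_k$.

\emph{A witness must accumulate at a point of $L$.} Every witness lowers an atom at every sufficiently late time. Otherwise it would lower nothing at some time $n$ but something earlier, and $P_n$ would not be safe, by Lemma~\ref{lem:levels}(c).

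Suppose that $J$ is a witness, and let $v$ be the supremum of the $I$-values of the atoms it lowers. For every $\theta<v$, $J^\theta$ is a witness. So for all large $k$, $J$ lowers an atom of time $b_k$ whose $I$-value lies in $(\theta,v]$. Since $I_{b_k}\to\ell$ and $L$ is finite, $v\in L$. We use $\theta_k$ and $\lambda_k$ for this $v$. Taking $\theta=v-\delta$ and using (C2), we obtain:
\begin{itemize}
\item[($*$)] for all large $k$, $J$ lowers an atom of time $b_k$ whose $I$-value lies in $(\theta_k,v]$.
\end{itemize}

\emph{Transfer to the first period.} By~\eqref{eq:gaps}, the restriction of $J^{\theta_k}$ to the times up to $a_k$ is thin. So its pattern at time $a_k$ is empty or belongs to $P_{a_k}=P_a$. Define
\[
  J'_t=\varphi^{-k}\bigl(J^{\theta_k}_{t+km}\bigr)\qquad(a\le t\le c).
\]
This is a submodel for $\Step[a],\dots,\Step[c-1]$. At time $a$ it lowers only atoms of $I$-value $v$, to values in $[v-\eta,v)$. By the definition of $P_a$ and Lemma~\ref{lem:levels}(d), $J'$ extends backwards to a $c$-submodel. Applying (C4) and then $\varphi^k$ gives:
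\begin{itemize}
\item[($**$)] at time $b_k$, $J$ lowers no atom with $I$-value in $(\theta_k,v)$, and it gives every atom of $I$-value $v$ a value above $\lambda_k$.
\end{itemize}

\emph{Contradiction.} By ($*$) and ($**$), $J$ lowers some atom $q$ with $I(q)=v$. Choose $k$ so large that $q$ precedes time $b_k$ and $J(q)\le\lambda_k$. Apply Lemma~\ref{lem:levels}(b) to $D_{\le b_k}$ with $\lambda=\lambda_k$. By~\eqref{eq:gaps} and the choice of $v$, all atoms of $U$ have $I$-value $v$. The set $U$ contains $q$, and by ($**$) it contains no atom of time $b_k$. So $P_{b_k}$ is not safe. Hence there is no witness.
\end{proof}

\begin{proof}[Proof of the upper bound in (b)]
For fixed $a,b,c$, the existence of a certificate is a first-order statement about the ordered field of reals, because there are finitely many types and patterns. It is decidable by Tarski's theorem. Now enumerate the triples $a<b<c$ and apply Lemmas~\ref{lem:cert1} and~\ref{lem:cert2}.
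\end{proof}

\subsection{Proof of Theorem~\ref{thm:programs}: Lower Bounds}

A \emph{base} is a description consisting of choice rules for all its atoms and of constraints. Its crisp atoms can encode a nondeterministic finite control, which may impose comparisons on the other atoms at each step.

A \emph{test} on a base has Boolean variables $z$ and variables $w$ ranging over $[0,1]$, all indexed by time. It imposes two kinds of conditions:
\begin{itemize}
\item initial, step and goal conditions $\beta$, which are Boolean formulas in the $z$'s and the crisp base atoms;
\item guarded comparisons ``if $z$ then $d\le e$'' at each step, where $d$ and $e$ are base atoms or variables $w$, primed or not.
\end{itemize}
To \emph{saturate} the test, add the variables as atoms, together with atoms $s$ and $\bar z$. Include at all times the rules
\[
 \neg s\rar0,\qquad s\rar z,\qquad s\rar\bar z,\qquad s\rar w,\qquad 1\rar z\for\bar z .
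\]
Put $s\rar s'$ and $s'\rar s$ in $\Step$. For each guarded comparison add $z\fand d\rar e\for s$. For each condition $\beta$ add $\bar\beta\rar s$, where $\bar\beta$ is the negation of $\beta$ in negation normal form, with $\bar z$ in place of $\neg z$.

The result is a program. Its models are the models of the base, with all new atoms equal to~$1$.

\begin{lemma}\label{lem:saturate}
If the test has a solution along a model $I$, then $I$ is not stable. If $I$ is not stable, then there are $\theta<1$ and values of the variables, with every $w\ge\theta$, that satisfy the test with each comparison weakened to $d\le\max(e,\theta)$.
\end{lemma}

\begin{proof}
A solution gives a witness with $s=0$ and $\bar z=1-z$. Conversely, a witness $J$ gives all $s_t$ one value $\theta$, and $\theta<1$ because $J\ne I$. Declare $z$ true if $J(z)=1$; otherwise $J(\bar z)=1$. If some $\beta$ failed, $\bar\beta$ would have value $1>\theta$ in the reduct. The rules for the guarded comparisons give the weakened inequalities.
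\end{proof}

\begin{proof}[Proof of the lower bound in (a)]
Take a deterministic Turing machine that uses space $2^m$ on the given input, with $m$ polynomial in the input length. The base lists configurations of length $2^m$, one symbol per step, using a binary position counter. It checks that the first configuration is initial and that the last is complete and accepting.

The test guesses a position, remembers the symbols around it, counts $2^m$ steps in binary, and requires the symbol found there to violate the transition function. It has polynomial size and no comparisons. By Lemma~\ref{lem:saturate}, some $D_n$ has a stable model iff the machine accepts.
\end{proof}

For (b), let two words each end with a marker \# that occurs nowhere else in them. Divide one closed interval into consecutive closed cells $X_1,\dots,X_m$, one for each letter of the first word. Divide it also into cells $Y_1,\dots,Y_n$ for the second word. A \emph{clash} is a pair $(i,j)$ with $X_i\cap Y_j\ne\emptyset$ such that either $i-j\equiv2\pmod4$, or $i\equiv j\pmod 4$ and the two letters differ.

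\begin{lemma}\label{lem:clash}
If there is no clash, the words are equal. If the words are equal and $X_i=Y_i$ has positive length for all $i$, there is no clash.
\end{lemma}

\begin{proof}
Merging the two subdivisions from left to right gives a path of intersecting pairs from $(1,1)$ to $(m,n)$ that increases one index at each step. Without a clash, $i-j$ stays in $\{-1,0,1\}$ along the path. So the path visits $(i,i)$ for every $i\le\min(m,n)$, and the letters agree there. The end marker gives $m=n$. For the second claim, $X_i$ meets $Y_j$ only if $|i-j|\le1$.
\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
We reduce from Post's correspondence problem, which is $\Sigma^0_1$-complete. The base makes successive \emph{attempts}, using two atoms $x$ and $y$ as cursors. An attempt starts and ends with $x=y$. During an attempt the control chooses a nonempty sequence of the given pairs of words and spells out the two concatenations, each followed by \#.

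A letter of the first word takes one step, in which $x$ increases and $y$ stays. Its cell is the closed interval between the old and the new value of $x$. Letters of the second word are treated likewise with $y$. The control counts the letters of each word modulo $4$. Between attempts the cursors are reset freely.

The test keeps a variable $w$ constant during each attempt. It selects one step of each cursor whose letters and indices would form a clash, and requires $w$ to lie in both cells. Both selections must have been made when the attempt ends. So the test has a solution iff every completed attempt has a clash. Let $D$ be the saturated program.

If $D_\omega$ has a stable model, then some completed attempt has no clash, by Lemma~\ref{lem:saturate}. By Lemma~\ref{lem:clash}, the instance is solvable.

Conversely, suppose that it is solvable. Let the $k$th attempt spell a solution, with identical subdivisions of $[1-1/k,1]$ for the two words. If this model were not stable, Lemma~\ref{lem:saturate} would give a weakened solution with some $\theta<1$. In an attempt with $1-1/k>\theta$, all compared quantities are at least $\theta$, so the weakened comparisons are the original ones. That attempt would have a clash, contrary to Lemma~\ref{lem:clash}.
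\end{proof}

\subsection{Proofs of Theorems~\ref{thm:define} and~\ref{thm:general}}

We add two kinds of components to a base, each with its own new atom.

A \emph{cover} uses base atoms $l,u$, a crisp base atom $h$ and a new atom $s$. It includes $\neg s\rar0$ and~\eqref{eq:nested} at all times, and puts $h\fand s\rar s'$ and $h\fand s'\rar s$ in $\Step$. Cutting the time line between $t$ and $t+1$ whenever $I(h_t)=0$ divides it into \emph{segments}. We say that the interval $[I(l_t),I(u_t))$ is \emph{offered} at time $t$. The control can offer the empty interval.

A \emph{recurrence}, used only for the infinite horizon, has a crisp base atom $e$ and a new atom $r$. It puts $\neg r\rar0$, $e\rar r$ and $r'\rar r$ in $\Step$.

\begin{lemma}\label{lem:cover}
The stable models of a base with covers and recurrences are the models of the base, with all new atoms equal to $1$, in which
\begin{itemize}
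\item for every cover, the intervals offered in each segment have union $[0,1)$, and
\item for every recurrence, $e$ is true infinitely often.
\end{itemize}
\end{lemma}

\begin{proof}
The models are clearly those of the base with all new atoms equal to $1$. Submodels cannot lower base atoms, so the components can be treated separately.

In a cover, $J(s_t)$ has one value $\theta$ on each segment, and different segments are independent. Since $I(s_t)=1$, both implications of~\eqref{eq:nested} have value $1$ under $I$. So the reduct of~\eqref{eq:nested} is equivalent to the formula itself. If $\theta<I(l_t)$, its antecedent is at most $\theta$ and it holds. Otherwise it holds iff $I(u_t)\le\theta$. Thus $s$ can be lowered on a segment iff some $\theta<1$ avoids all intervals offered there.

In a recurrence, $J(r_t)$ is nonincreasing in $t$ and equals $1$ whenever $e$ is true. So $r$ can be lowered iff $e$ is eventually false.
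\end{proof}

A \emph{pass} of a base atom $x$ is a finite period during which $x$ rises from $0$ to $1$. At each step, $x$ either stays or strictly increases. An increasing step has the \emph{cell} $[I(x_t),I(x_{t+1}))$ and a \emph{label} chosen by the control. The label consists of a letter and a bit that alternates from cell to cell. A pass determines a step function from $[0,1)$ to labels. Adjacent labels differ, so this function determines the cells and the word spelled by the pass.

\begin{lemma}\label{lem:copy}
Suppose that each segment contains two designated passes, which never increase at the same step. With one cover per label, we can require that in each segment the two passes have the same cells and the same labels.
\end{lemma}

\begin{proof}
Let the passes determine the functions $f$ and $g$. To the cover for a label $\gamma$, offer the cells of the first pass whose label is not $\gamma$ and the cells of the second pass whose label is $\gamma$. Their union is $[0,1)$ iff $f(\theta)=\gamma$ implies $g(\theta)=\gamma$ for all $\theta$. This holds for every $\gamma$ iff $f=g$.
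\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:define}]
(a) The type of $I_t$ tells whether $I(o_t)$ is $0$ or $1$. So the B\"uchi automaton in the proof of Theorem~\ref{thm:normal} yields an automaton for the defined set. Conversely, a base with one recurrence simulates any B\"uchi automaton.

(b) Code interpretations by sequences of natural numbers. ``$I$ is a model'' and ``$J$ is a witness for $I$'' are arithmetical statements about the codes. So every defined set is $\Sigma^1_2$. This argument also applies with arithmetic operators.

Conversely, let $A$ be given by~\eqref{eq:nf}. Code $f\in\mathbb N^\omega$ by $1^{f(0)}0\,1^{f(1)}0\cdots$. The codes are exactly the binary sequences with infinitely many zeros. Given $x$ and $y$, call a nonempty binary word $\tau$ \emph{marked} if it begins with the code of a finite sequence $f|m$ such that $R(x|m,y|m,f|m)$. For $\tau$ of length $n$, this can be decided from $x|n$ and $y|n$. Then $x\in A$ iff there is $y$ such that
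\begin{equation}\label{eq:marked}
 \text{every binary sequence with infinitely many zeros has a marked prefix.}
\end{equation}

A \emph{tape} is a base atom whose passes are alternately called \emph{writing} and \emph{reading}. The atom is reset to $0$ between passes. Each segment of its covers ends with a reading pass. By Lemma~\ref{lem:copy}, we require each reading pass to reproduce the cells and labels of the preceding writing pass. The control works in \emph{stages} $0,1,2,\dots$ and has three pairs of tapes.
\begin{itemize}
\item Two \emph{work tapes} simulate a nondeterministic Turing machine. In one simulated step, the control reads a configuration from one tape and writes a successor on the other. This is a finite-state transduction, and the two passes may have unrelated cells. Stage $0$ writes the initial configuration. The machine exchanges bits with the control.

\item Two \emph{input tapes} record the values $x(t)$ of the free crisp atom $o$. Throughout stage $n$, the control writes the current bit on one of them at every step. In stage $n+1$ that tape is read into the machine, while the other one records. So in stage $n$ the machine obtains $x|n$. It also guesses the next bit of $y$, so that it knows $y|n$.

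\item Two \emph{partition tapes} maintain cells $Z_\tau$. Stage $0$ writes the single cell $[0,1)$. Stage $n\ge1$ reads the $2^{n-1}$ cells written in stage $n-1$. After each reading step, the other tape catches up with the reading tape in exactly two increasing steps. This splits $Z_\tau$ into a left cell $Z_{\tau0}$ and a right cell $Z_{\tau1}$. Before each of these steps, the machine computes whether the index of the new cell is marked.
\end{itemize}

One further cover has the whole time line as its only segment. It is offered exactly the cells $Z_\tau$ with marked $\tau$. The control ends a stage $n\ge1$ only after the prescribed passes and at least one simulated step are complete. A recurrence requires infinitely many stages to end. Hence all passes and all segments of the tapes are finite.

Suppose that $I$ is a stable model with input $x$. By Lemmas~\ref{lem:cover} and~\ref{lem:copy}, all reading passes are faithful. So the machine guesses some $y$, the cells $Z_\tau$ form a nested family of partitions, and the marked cells cover $[0,1)$. Let $z$ have infinitely many zeros. The closure of $Z_{\tau0}$ is contained in $Z_\tau$, so $\bigcap_n Z_{z|n}$ contains a point. The only cells that contain this point are the $Z_{z|n}$, and one of them must be marked. Thus~\eqref{eq:marked} holds and $x\in A$.

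Conversely, let $x\in A$, and choose $y$ satisfying~\eqref{eq:marked}. Run the control faithfully with these guesses. Every stage is finite. In each pass, give all cells the same length. The $Z_\tau$ are then the dyadic half-open intervals. Every point of $[0,1)$ has a binary expansion with infinitely many zeros, so it lies in a marked cell. By Lemma~\ref{lem:cover}, this model is stable.

The description consists of normal rules and formulas~\eqref{eq:nested}, and it is computable from $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For each $n$, the existence of a stable model of $D_n$ is a first-order statement about the reals, which is decidable by Tarski's theorem. So the finite-horizon problem is in $\Sigma^0_1$. The infinite-horizon problem is in $\Sigma^1_2$ by the coding in the preceding proof. Both bounds also hold with arithmetic operators.

For $\Sigma^0_1$-hardness, take an instance of Post's correspondence problem. The control chooses a nonempty sequence of pairs and spells the two concatenations in passes of two atoms, one letter per step. The goal requires both passes to be complete. Apply Lemma~\ref{lem:copy} with a single segment. In a stable model the two words are equal. Conversely, a solution spelled with the same cells in both passes gives a stable model.

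For $\Sigma^1_2$-hardness, let $S\subseteq\mathbb N$ be $\Sigma^1_2$. The set $\{x\in\{0,1\}^\omega\mid n\in S\}$ is $\Sigma^1_2$ uniformly in $n$. The preceding proof computes a description of it, and this description has an infinite stable model iff $n\in S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:elim}}

\begin{proof}
(a) Suppose that $P$ exists. In the descriptions just constructed for Post's correspondence problem, replace each formula~\eqref{eq:nested} by a copy of $P$ included at all times. The auxiliary atoms are indexed by time, so they are fresh for each instance. The result is a program with the same answer to the finite-horizon problem. Theorem~\ref{thm:programs}(a) would then decide Post's problem.

(b) Let $\Gamma$ be a set of rules as in the statement. Its models form a Borel set. Let $N(I)$ be the sequence of the values under $I$ of its maximal negated subformulas. This is a Borel function of $I$.

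Fix an atom $q$ and an integer $m\ge1$. Consider the triples $(I,N,J)$ such that $J\le I$, $J(q)\le I(q)-1/m$, and $J$ satisfies the rules with the entries of $N$ substituted for the negated subformulas. By continuity, these triples form a compact set. So its projection $E_{q,m}$ to the pairs $(I,N)$ is compact. A model $I$ is stable iff $(I,N(I))$ lies in no $E_{q,m}$.

Thus the stable models of $\Gamma$ form a Borel set, and the set that $\Gamma$ defines is analytic. By Theorem~\ref{thm:define}(b), some description defines the set of codes of well-orderings, which is not analytic.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arith}}

\begin{proof}
(a) Let $*$ be the t-norm. Since it is not minimum, some $x_0$ satisfies $x_0*x_0<x_0$. By the Mostert--Shields theorem~\cite{msh}, every such $x_0$ lies in the interior of an interval $[a,b]$ with idempotent endpoints on which $*$ is isomorphic to $\fand_l$ or $\fand_p$. This has two consequences.
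\begin{itemize}
\item There is a unique sequence starting from $x_0$ with $x_{n+1}*x_{n+1}=x_n$, and it increases strictly.
\item The conditions $x_0\le y$ and $x_0*y<x_0$ say that $y\in[x_0,b)$. Repeated squaring takes any such $y$ below $x_0$.
\end{itemize}

Use a base in which one atom holds a constant value $x_0$ with $x_0*x_0<x_0$. Represent the number $n$ by $x_n$. For a counter atom $p$, increment is the constraint $p'*p'=p$. Decrement is $p\ne x_0$ together with $p'=p*p$, and the zero test is $p=x_0$. So a base, which is a causal normal program, simulates any two-counter machine. The halting problem gives $\Sigma^0_1$-hardness.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits its initial instruction infinitely often~\cite{ah}. Add a free atom $y$ constrained to $[x_0,b)$, and require $y'=y*y$ except at the initial instruction. Every infinite model visits that instruction infinitely often. Conversely, given such a computation, reset $y$ at each visit to some $x_n$ with $n$ larger than the time to the next visit.

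(b) Together with $\neg$, each arithmetic operator defines the truth function $\fand_l$ or $\fand_p$. So the lower bounds follow from (a) and Theorem~\ref{thm:general}. The $\Sigma^0_1$ and $\Sigma^1_2$ upper bounds were noted in the proof of Theorem~\ref{thm:general}.

It remains to show that stability is arithmetical for causal descriptions and for programs. For causal descriptions, Lemma~\ref{lem:causal} and quantifier elimination over the reals reduce it to fixed quantifier-free conditions on $I_0$ and on each pair $(I_t,I_{t+1})$.

For programs, the reducts of bodies and heads are continuous. By compactness, a model is stable iff for every atom $q$ and every $m\ge1$ there is $n$, at least the time of $q$, such that no $n$-submodel lowers $q$ by $1/m$ or more. For fixed $q,m,n$, quantifier elimination effectively turns this into a quantifier-free condition on $I_0,\dots,I_n$. In both cases the existence of a stable model is therefore in $\Sigma^1_1$.
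\end{proof}

\end{document}
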